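# Monte Carlo methods and power iterations in PageRank computation: How many passes are necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank can be computed by power iteration, which scans all links, or by Monte Carlo methods, which follow random links. We determine what any combination of the two can achieve. Fix the damping factor, and consider all algorithms on $n$ pages that make $p$ passes over the links in worst-case order, take $Kn$ random surfer steps, and store $Kn$ bits. For fixed $p$, and $K$ between a large multiple of $\log n$ and a small multiple of $n$, the best worst-case $\ell_1$ error is of order $K^{-(p+1)/2}$. For growing $p$ the same holds with $K$ and its range changed by factors polynomial in $p$. This rate is attained by Monte Carlo correction of the residual. Our main result is the lower bound, which assumes nothing about the form of the algorithm and holds already for undirected graphs.

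The method also applies to general linear systems read in passes. Suppose that the memory is below $n^2$ by a factor polynomial in the number of passes and the conditioning. Then, up to constant factors in the worst-case error, power iteration is optimal for Euclidean contractions and Chebyshev iteration is optimal for positive definite systems.

## 1 Introduction

A search engine that ranks pages by PageRank [3] has to solve a linear system whose matrix is too large for the main memory. Let $n$ be the number of pages. Row $i$ of the hyperlink matrix $P$ is the uniform distribution on the outgoing links of page $i$, or on all pages if there are no such links. For a damping factor $c\in(0,1)$, the PageRank is the row vector

$$\pi=\frac{1-c}{n}\,\mathbf 1Z,\qquad Z=(I-cP)^{-1},\tag{1}$$

where $\mathbf 1$ is the row vector of ones.

There are two classical ways to use the link database. Power iteration reads all of it in each iteration, and its error after $p$ passes is $O(c^p)$. Monte Carlo methods follow random links. Avrachenkov, Litvak, Nemirovsky and Osipova [2] showed that one random walk per page already gives good estimates for important pages. They also observed that further progress is slow, since $m$ walks per page reduce the error only by $\sqrt m$, and they suggested supplementing the simulation with occasional runs of power iteration. This raises the question studied here: what accuracy can be obtained from a given number of passes and surfer steps, if they are used in the best possible way?

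Several upper bounds are known. Halton [10] obtained geometric convergence by applying Monte Carlo repeatedly to the residual, and our algorithm is an instance of his scheme. Weare and Webber [17] beat the Monte Carlo rate by randomly sparsifying the iterates. Das Sarma, Gollapudi and Panigrahy [7] simulate random walks in few passes.

The closest lower bounds either restrict the algorithm or concern other tasks. The optimality of Krylov methods is known when the matrix is accessed through matrix-vector products [8, 12, 15], but a pass can do much more than multiply. Arjevani and Shamir [1] bound the number of rounds in distributed optimization under a span-type assumption, and remove that assumption for one round. The memory-precision bounds of [14, 16] concern fresh random equations, each seen once. For reachability in streams, $p$ passes require memory $n^{1+\Omega(1/p)}/p^{O(1)}$ [9], and $o(\sqrt{\log n})$ passes require memory $n^{2-o(1)}$ [5]. To our knowledge, the optimal rate of convergence per pass of unrestricted algorithms was not known for PageRank or for general linear systems.

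The paper is organized as follows. Section 2 defines the model and the algorithm. Section 3 shows that, for fixed $c$ and $p$ and in the range of $K$ given there, $p$ passes make $K$ Monte Carlo iterations worth $K^{p+1}$ iterations, and no more. Section 4 shows that for general matrices the additional memory gives no such acceleration. Section 5 concludes. The lower bounds are proved in the Appendix.

## 2 Monte Carlo algorithms with passes

A *$(p,K)$-algorithm* is a randomized algorithm that knows $n$ and the out-degrees, and has the following resources.

- It reads the list of links $p$ times, in an order that it does not control.
- At any moment it may name a page and receive an independent, uniformly chosen outgoing link of that page. On every input, the expected number of these *surfer steps* is at most $Kn$.
- Its memory has $Kn$ bits, and its answer $\hat\pi$ is a function of the final memory.

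Computation is otherwise unlimited. The model contains power iteration, the algorithms of [2], and methods that store sketches or sparse preconditioners. Let $e_p(n,K)$ be the infimum, over $(p,K)$-algorithms, of the worst-case value of $\mathbb E\|\hat\pi-\pi\|_1$.

A walk that starts at $i$, follows $P$, and stops before each move with probability $1-c$ ends at $j$ with probability $(1-c)Z_{ij}$. For any approximation $x$, the residual

$$r=\frac{1-c}{n}\mathbf 1+cxP-x$$

is computed in one pass and satisfies $\pi-x=rZ$. Hence the error of $x$ can itself be estimated by walks.

**Algorithm 1. MC end-point with residual start.** *Start from $x=0$ and repeat the following stage $p+1$ times. Compute $r$, and stop if $r=0$. Run $mn$ independent walks, choosing the starting page $i$ with probability $|r_i|/\|r\|_1$. For a walk from $i$ that ends at $j$, add $\operatorname{sign}(r_i)\|r\|_1/((1-c)mn)$ to $x_j$.*

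The first stage needs no pass and is the end-point method with random start analyzed in [2]. In total, Algorithm 1 uses $p$ passes and, on average, at most $(p+1)mn/(1-c)$ surfer steps.

## 3 Convergence analysis

In this section $t=p+1$, $n\ge2$, and $C$ denotes sufficiently large constants that depend only on $c$.

**Theorem 1.** *In exact arithmetic, the output of Algorithm 1 satisfies*

$$\mathbb E\|x-\pi\|_1\le\Big(\frac{1+c}{1-c}\Big)^{p}m^{-t/2}.$$

*Moreover, with probability at least $1-1/n$, for all pages $j$,*

$$\frac{|x_j-\pi_j|}{\pi_j}\le\Big(\frac{C\ln(nt)}{\sqrt m}\Big)^{t}\frac1{\sqrt{n\pi_j}}.\tag{2}$$

**Proof.** Condition on the start of a stage, and let $q$ be the law of the end-point of one walk. The increment of $x_j$ has mean $(rZ)_j$ and variance at most

$$\frac{\|r\|_1^2\,q_j}{(1-c)^2mn}=\frac{\|r\|_1\,(|r|Z)_j}{(1-c)mn}.\tag{3}$$

Since $\sum_j\sqrt{q_j}\le\sqrt n$, the new expected $\ell_1$ error is at most $\|r\|_1/((1-c)\sqrt m)$. Initially $\|r\|_1=1-c$, and always $\|r\|_1\le(1+c)\|x-\pi\|_1$. This proves the first claim.

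For the second, write $\pi Z=\frac{1-c}n\sum_{k\ge0}(k+1)c^k\mathbf 1P^k$. The terms with $k>C\ln n$ have total mass at most $(1-c)/n\le\min_j\pi_j$. Hence $\pi Z\le (C\ln n)\pi$ entrywise.

Suppose that $|x-\pi|\le\varepsilon\pi$ entrywise, as holds initially with $\varepsilon=1$. Then $|r|\le2\varepsilon\pi$. So (3) is at most $C\varepsilon^2\pi_j\ln n/(mn)$, and each walk contributes at most $C\varepsilon/(mn)$ in absolute value. By Bernstein's inequality, with probability at least $1-1/(nt)$ the new error at every page $j$ is at most $C\varepsilon\ln(nt)\sqrt{\pi_j/(mn)}$. Since $\pi_j\ge(1-c)/n$, induction gives (2). □

Formula (2) retains the advantage of important pages found in [2], with $m$ replaced by $m^{p+1}$ up to logarithms. Our main result says that the exponent cannot be improved. An undirected graph is regarded as having links in both directions.

**Theorem 2.** *Let $p\ge0$ and $\log_2n\le K\le n/(Ct^{23})$. For every $(p,K)$-algorithm there are a simple undirected graph on $n$ pages and an order of its links for which, with probability at least $1/2$,*

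$$\|\hat\pi-\pi\|_1\ge(Ct^{22}K)^{-t/2}.$$

**Proof.** See the Appendix.

**Corollary 1.** *If $Ct\log_2 n\le K\le n/(Ct^{23})$, then*

$$(Ct^{22}K)^{-t/2}\le e_p(n,K)\le(Ct/K)^{t/2}.$$

*In particular, for fixed $c$ and $p$, we have $e_p(n,K)=\Theta(K^{-(p+1)/2})$ in this range.*

**Proof.** The lower bound follows from Theorem 2. For the upper bound take $m=\lfloor(1-c)K/t\rfloor$, so that the contraction factor in the proof of Theorem 1 is at most $1/2$. After each stage clip the coordinates of $x$ to $[0,1]$, which does not increase the error. Keeping $O(t\log n)$ binary digits per number adds at most $n^{-t}$ to the expected error of each stage and fits in the memory. □

For example, fix $0<\alpha<1$ and $a>0$ with $2a/\alpha$ not an integer, and let $K=n^\alpha$. For large $n$, expected error $n^{-a}$ takes exactly $\lfloor2a/\alpha\rfloor$ passes. The bounds also reach polynomially many passes. If $0<b<\min\{\alpha,(1-\alpha)/23\}$, then error $\varepsilon=\exp(-n^b)$ takes $\Theta(\log(1/\varepsilon)/\log n)$ passes.

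The idea behind Theorem 2 is as follows. The graph has layers joined by random matrices $A_1,\dots,A_t$, with degrees somewhat larger than $K$. The fluctuation of PageRank in layer $i$ is essentially proportional to $g_0A_1\cdots A_i$, where $g_0$ is a sign vector, and its relative size is roughly $K^{-i/2}$. The layers are listed in reverse order. We show that a summary of $A_i$, prepared while its input vector is still unpredictable, says almost nothing about its output vector. This remains true after the input is revealed and surfer steps are taken. Thus a pass advances by only one layer.

The reverse order is the classical device of pointer chasing [9, 13], and we encode signs by 2-lifts [4]. Here the object being chased is a real vector, part of which does leak in every pass. We control the leak by coupling the vector, at every layer, with an exactly Gaussian vector that is independent of everything recorded so far. The losses then add up instead of multiplying.

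## 4 General linear systems

Consider the analogue of (1),

$$x=b+cxQ,\qquad\|Q\|\le1,\tag{4}$$

for a real $n\times n$ matrix $Q$. From now on $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|$ is the spectral norm of a matrix. The algorithm knows $b$, reads the entries of the matrix in $p$ passes in worst-case order, and stores $Kn$ bits. It may process each arriving entry exactly. There are no surfer steps in this section.

Power iteration returns $b\sum_{j\le p}c^jQ^j$, with error at most $c^{p+1}|x|$. Likewise, let $H$ be symmetric with spectrum in $[(1-c)^2,(1+c)^2]$, where $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that its condition number is at most $\kappa$. Chebyshev iteration solves $xH=b$ in $p$ passes with error at most $2c^{p+1}|x|$. Both methods store only a few vectors.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $c,\eta\in(0,1)$, $p\ge0$ and*

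$$t=p+\Big\lceil\frac{\ln(2/\eta)}{1-c}\Big\rceil,\qquad 1\le K\le\frac{\eta^2n}{Ct^6}.$$

*Every randomized $p$-pass algorithm with $Kn$ bits of memory has an instance of (4) on which*

$$\mathbb E|\hat x-x|\ge(1-\eta)\,c^{p+1}|x|.$$

*The same holds for systems $xH=b$ with $H$ as above.*

**Proof.** See the Appendix.

Thus the classical bound of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products [12] holds for passes of arbitrary algorithms. This applies for $\kappa\ge2$, small relative error $\varepsilon$, and $1\le K\le n/(C(\sqrt\kappa\log(1/\varepsilon))^6)$. Our instance is the usual tridiagonal one, with random rotations in place of scalars.

## 5 Conclusions

For a fixed damping factor and in the range of Corollary 1, the best factor by which a pass can reduce the worst-case error of PageRank is the Monte Carlo factor $K^{-1/2}$, up to a polynomial in the number of passes. The end-point method applied to the residual attains it. For general contractions, in the range of Theorem 3, the best factor remains $c$.

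We have not optimized the powers of $t$. The lower bounds concern worst-case inputs in worst-case order, and they leave open what is possible when the links arrive in random order.

## Appendix: The proofs of Theorems 2 and 3

We use two ensembles of $N\times N$ matrices.

- **(G)** The matrix is block diagonal with $w\times w$ blocks. The entries of the blocks are independent $\mathcal N(0,1/w)$ variables.
- **(O)** $N=w\ge3$, and the matrix is uniformly distributed on $SO(w)$.

Let $\zeta$ denote a standard Gaussian vector in $\mathbb R^N$. For a law $\nu$, let $W(\nu)$ be the minimum of $\mathbb E|y-\zeta|$ over couplings with $y\sim\nu$. We need the following standard facts.

- By Kantorovich–Rubinstein duality, $W(\nu)=\int f\,d\nu$ for some 1-Lipschitz $f$ with $\mathbb Ef(\zeta)=0$.
- An $L$-Lipschitz function of $\zeta$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.
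- A block in (G) has norm above 3 with probability at most $e^{-w/2}$. Also, $\mathbb P(|\chi_w^2/w-1|>\delta)\le2e^{-\delta^2w/8}$ for $0<\delta<1$.
- A function on $SO(w)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $e^{-ws^2/C}$, with $C$ absolute [11, Chapter 5].

For a pair $T=(I,J)$ of index sets, $A_T$ denotes the rows $I$ together with the columns $J$ of $A$.

The first lemma treats one layer. Passing to many independent copies in order to remove a short summary is a known device; see [6], and compare the moment arguments in [16].

**Lemma 1.** *Let $\Pi$ take at most $2^S$ values, and let $A$ and $\omega$ be independent given $\Pi$. Let $g$ be a function of $(\Pi,\omega)$ that is independent of $\Pi$ and is either standard Gaussian or uniform on $\{\pm1\}^N$. Let $\Pi'$ take finitely many values. Suppose there are functions $\Phi_T$ such that, for every outcome,*

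$$\Pi'=\Phi_T(\Pi,\omega,A_T)\quad\text{for some }T=(I,J)\text{ with }|I|,|J|\le h.$$

*Put $\Delta=\mathbb E\,W(\mathrm{Law}(gA\mid\Pi'))$.*

*(a) If $A$ is from (G), $0<\delta\le1/20$, $h\le\delta^4N$, $S\le\delta^4Nw/4$ and $w\ge40\delta^{-2}\ln(N/\delta)$, then $\Delta\le23\delta\sqrt N$.*

*(b) If $A$ is from (O) and $h=0$, then $\Delta\le C(1+\sqrt{S/w})$, with $C$ absolute.*

**Proof.** By duality, $\Delta=\mathbb Ef_{\Pi'}(gA)$, where each $f_{\Pi'}$ is 1-Lipschitz with Gaussian mean zero. Put $f=0$ for values that $\Pi'$ does not take. The assumptions imply that $g$ is independent of $(\Pi,A)$.

(b) For each value $\alpha$ of $\Pi$ and each fixed $U\in SO(w)$, let

$$F_\alpha(U)=\mathbb E[f_{\Phi(\alpha,\omega)}(gU)\mid\Pi=\alpha].$$

Conditional independence gives $\Delta=\mathbb EF_\Pi(A)\le\mathbb E\max_\alpha F_\alpha(A)$. Each $F_\alpha$ is 1-Lipschitz, since $\mathbb E|g(U-U')|\le\|U-U'\|_F$. For fixed $g$ and uniform $U$, the vector $gU$ is uniform on the sphere of radius $|g|$. So the mean of $F_\alpha$ is at most $\mathbb E\big||g|-|\zeta|\big|\le3$. Concentration on $SO(w)$ and a union bound over $\alpha$ finish the proof.

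(a) Call $g$ *regular* if its part in every block has norm within $\delta\sqrt w$ of $\sqrt w$. Fix a value $\alpha$ of $\Pi$ and a pair $T=(I,J)$. Call $\omega$ *bad for $A$* if $g=g(\alpha,\omega)$ is regular and

$$f_{\Phi_T(\alpha,\omega,A_T)}(gA)>21\delta\sqrt N.$$

For a fixed matrix $A$ with $\|A\|\le3$, let $\rho_{\alpha,T}(A)$ be the probability of this under $\mathrm{Law}(\omega\mid\Pi=\alpha)$. Put $\rho_{\alpha,T}(A)=0$ if $\|A\|>3$. We claim that for $k=\lceil\delta^2w\rceil$, under the unconditional law of $A$,

$$\mathbb E\,\rho_{\alpha,T}(A)^k\le(2e^{-\delta^2N})^k.\tag{5}$$

Draw $\omega_1,\dots,\omega_k$ from $\mathrm{Law}(\omega\mid\Pi=\alpha)$, independently of each other and of $A$. Let $g^1,\dots,g^k$ be the corresponding vectors. Let $V_j$ be spanned by the coordinate vectors indexed by $I$, the transposed columns $J$ of $A$, and all block parts of $g^1,\dots,g^j$. This space is a direct sum of subspaces of the blocks, and

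$$\dim V_j\le2h+kN/w\le4\delta^2N.$$

Let $\mathcal F_j$ be generated by the columns $J$, by $\omega_1,\dots,\omega_j$, and by the map $v\mapsto vA$ on $V_j$. Let $\mathcal G_j\in\mathcal F_j$ be the event that this map has norm at most 3. Then $A_T$ is $\mathcal F_0$-measurable, and the event that $\omega_j$ is bad belongs to $\mathcal F_j$. Also, $\|A\|\le3$ implies every $\mathcal G_j$. To prove (5), it therefore suffices to show that

$$\mathbb P(\omega_j\text{ is bad}\mid\mathcal F_{j-1})\le2e^{-\delta^2N}\quad\text{on }\mathcal G_{j-1}.\tag{6}$$

Write $g^j=v+v'$ with $v\in V_{j-1}$ and $v'\perp V_{j-1}$. Both possible laws of $g^j$ satisfy $\mathbb Ee^{\langle g^j,y\rangle}\le e^{|y|^2/2}$. Hence, given $\mathcal F_{j-1}$,

$$\mathbb Ee^{|v|^2/4}=\mathbb Ee^{\langle v,\zeta\rangle/\sqrt2}\le2^{(\dim V_{j-1})/2}.$$

So $|v|\le4\delta\sqrt N$ except with probability at most $e^{-\delta^2N}$.

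Now condition also on $\omega_j$, and suppose that $g^j$ is regular and $|v|\le4\delta\sqrt N$. On $\mathcal G_{j-1}$ we have $|vA|\le12\delta\sqrt N$. The vector $v'A$ vanishes on $J$. The other columns of $A$ have been revealed only through their projections on $V_{j-1}$, and their orthogonal components are independent of these projections. Thus $v'A$ has the law of $(\sigma_b\zeta_b)_{b\le N}$. Here $\sigma_b=0$ for $b\in J$, and otherwise $\sigma_b\sqrt w$ is the norm of the part of $v'$ in the block of $b$. Regularity gives $\sigma_b\le2$ and

$$\sum_b(\sigma_b-1)^2\le h+2\delta^2N+2|v|^2\le36\delta^2N.$$

The function $f=f_{\Phi_T(\alpha,\omega_j,A_T)}$ is fixed by the conditioning. Therefore $f(v'A)$ is a 2-Lipschitz function of $\zeta$ with mean at most $6\delta\sqrt N$. It exceeds $9\delta\sqrt N$ with probability at most $e^{-\delta^2N}$. Since $f(g^jA)\le f(v'A)+|vA|$, we obtain (6), and hence (5).

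We return to the original variables. The number of pairs $T$ is at most $(e/\delta^4)^{2\delta^4N}\le e^{\delta^2N/4}$. Consider the event that $\|A\|\le3$, $g$ is regular and $f_{\Pi'}(gA)>21\delta\sqrt N$. By conditional independence and (5), its probability is at most

$$\sum_T\mathbb E\rho_{\Pi,T}(A)\le\sum_T\Big(\sum_\alpha\mathbb E\rho_{\alpha,T}(A)^k\Big)^{1/k}\le e^{\delta^2N/4}\,2^{S/k}\,2e^{-\delta^2N}\le2e^{-\delta^2N/2}.$$

Consequently,

$$\mathbb P\big(f_{\Pi'}(gA)>21\delta\sqrt N\big)\le2e^{-\delta^2N/2}+Ne^{-w/2}+2Ne^{-\delta^2w/8}\le\delta^2.$$

Finally, $f_{\Pi'}(gA)\le|gA|+\sqrt N$ and $\mathbb E|gA|^2=N$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2\delta\sqrt N$ to $\Delta$. □

Now consider players $0,1,\dots,t$ with independent inputs. Player 0 holds a uniform $g_0\in\{\pm1\}^N$. Player $i\ge1$ holds a matrix $A_i$, all from the same ensemble. They run a deterministic protocol on a common blackboard.

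An *$(S,h)$-schedule* is a sequence of increasing prefixes $\Pi_0,\dots,\Pi_t$ of the transcript, ending at points recognizable from the board, such that:

- each $\Pi_i$ takes at most $2^S$ values;
- player 0 writes nothing in $\Pi_0$;
- between $\Pi_{i-1}$ and $\Pi_i$, player $i$ writes only fixed functions of at most $h$ rows and $h$ columns of $A_i$, named by the other players.

**Lemma 2.** *Suppose that a protocol has an $(S,h)$-schedule whose parameters satisfy part (a) or (b) of Lemma 1. Let $\bar\Delta$ be the bound on $\Delta$ given there. On an extended probability space there are standard Gaussian vectors $g_1,\dots,g_t$ such that $g_i$ is independent of $\Pi_i$ and $\mathbb E|g_{i-1}A_i-g_i|\le\bar\Delta$. Moreover, for $x_j=g_0A_1\cdots A_j$,*

$$x_j-g_j=\sum_{i=1}^j(g_{i-1}A_i-g_i)A_{i+1}\cdots A_j.\tag{7}$$

**Proof.** Take auxiliary independent uniform variables $\xi_1,\dots,\xi_t$. For each value of $\Pi_i$, choose an optimal coupling of $\mathrm{Law}(g_{i-1}A_i\mid\Pi_i)$ with the Gaussian law. Use it to define $g_i$ as a function of $(\Pi_i,g_{i-1}A_i,\xi_i)$. Then $g_i$ is standard Gaussian given $\Pi_i$.

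The inputs that lead to a given prefix of the transcript form a product set. Hence, given $\Pi_{i-1}$, the matrix $A_i$ is independent of

$$\omega=(g_0,(A_l)_{l\ne i},\xi_1,\dots,\xi_{i-1}).$$

Since $\Pi_{i-1}$ determines the earlier prefixes, $g_{i-1}$ is a function of $(\Pi_{i-1},\omega)$. It is independent of $\Pi_{i-1}$, also when $i=1$.

Let $\Phi_T$ replay the protocol from $\Pi_{i-1}$ using $\omega$ and $(A_i)_T$, and return a default value if another row or column is requested. Lemma 1 then applies with $\Pi=\Pi_{i-1}$ and $\Pi'=\Pi_i$, and gives the bound. Identity (7) is a telescoping sum. □

**Lemma 3.** *Let $w\ge2t$, and let $Y$ be a product of at most $t$ independent $w\times w$ matrices. Suppose that their entries are independent and symmetric, with even moments at most those of $\mathcal N(0,1/w)$. Then $\mathbb P(\|Y\|>11\sqrt t)\le e^{-w/(2t)}$.*

**Proof.** Let $X$ be one factor, $u$ a fixed vector, and $q=\lceil w/(2t)\rceil\le w/t$. In the expansion of $\mathbb E|uX|^{2q}$ only monomials with even exponents survive, and their coefficients are nonnegative. Comparison with the Gaussian case gives

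$$\mathbb E|uX|^{2q}\le|u|^{2q}\prod_{i=0}^{q-1}(1+2i/w)\le|u|^{2q}e^{q^2/w}.$$

For an independent standard Gaussian $u\in\mathbb R^w$, we obtain $\mathbb E|uY|^{2q}\le w^qe^{(t+1)q^2/w}$. Projecting $u$ on a top singular vector of $Y$ shows that

$$\mathbb E|uY|^{2q}\ge(2q-1)!!\;\mathbb E\|Y\|^{2q}\ge(q/e)^q\,\mathbb E\|Y\|^{2q}.$$

Hence $\mathbb E\|Y\|^{2q}\le(2e^3t)^q$. Since $2e^4<121$, Markov's inequality completes the proof. □

We can now prove the two lower bounds.

**Proof of Theorem 2.**

*Step 1: the graph.* Put

$$\delta=10^{-6}t^{-3/2},\quad\ell=10^4t,\quad M=2\ell^2,\quad w=\lceil C_0t^{20}K\rceil,\quad N=w\Big\lfloor\frac{n-2}{(2t+3)Mw}\Big\rfloor,$$

where $C_0=C_0(c)$ is large. The assumption on $K$ ensures that $N\ge w$ and $MN\ge n/(20t)$.

Draw $g_0$ uniformly from $\{\pm1\}^N$ and $A_1,\dots,A_t$ from (G). Let $R$ round a real number toward zero into $\ell^{-1}\mathbb Z\cap[-\ell,\ell]$, and put $B_i=R(\sqrt wA_i)/\sqrt w$ entrywise. Let $D_1=\operatorname{diag}(g_0)B_1$ and $D_i=B_i$ for $i>1$.

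Layer $i\in\{0,\dots,t\}$ consists of the pages $(i,a,\sigma,\mu)$ with $1\le a\le N$, $\sigma=\pm1$ and $\mu\in\mathbb Z_M$. For $i\ge1$ and $a,b$ in the same block, $2\ell\sqrt wD_i(a,b)$ is an even integer in $[-M,M]$. Write it, by a fixed rule, as a sum of $M$ signs $s_\nu$, $\nu\in\mathbb Z_M$. For all $\sigma,\mu,\nu$, join

$$(i-1,a,\sigma,\mu)\quad\text{to}\quad(i,b,\sigma s_\nu,\mu+\nu).$$

Attach a private leaf to each page $(0,a,+1,\mu)$. At least two pages remain, and they form a separate path.

The graph is simple. Each page in a layer has $wM$ neighbours in each adjacent layer, so the degrees do not depend on the inputs. List the links defined by $D_t$ first, then those of $D_{t-1}$, and so on down to $D_1$. The fixed links come last.

*Step 2: the protocol.* Abort the algorithm, with answer zero, if it attempts more than $100Kn$ surfer steps. This happens with probability at most $1/100$.

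Each link of a page is either fixed or indexed by a *slot*, which consists of a matrix position and a value of $\nu$. The slots do not depend on the inputs. The destination of a slot is determined by one entry of some $B_i$ together with $g_0$. For each page, draw in advance the sequence of slots or fixed links that answer its surfer requests. Fix these sequences. Fix also the coins of the algorithm, using a separate tape for each stretch between the handovers described below.

Put $h=\delta^4N/(C_1t)$, with $C_1$ a large absolute constant, and $s=\lceil100Kn/h\rceil$. The players proceed as follows.

1. They publish the entries of the matrices $B_i$ needed for the first $s$ requests at every page. This is $\Pi_0$. Player 0 then publishes $g_0$.
2. Player $i\ge1$ runs the algorithm while it reads the links of $D_i$, and player 0 runs it at all other times. At each handover and at the end, the memory and the request counters of all pages are published.
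3. When a page is requested for the $(s+1)$-st time, its name is published. The owners then publish the row and the column of the matrices $B_i$ that define its links. This happens for at most $h$ pages.

Every surfer step can thus be answered from the board.

For $1\le i\le p$, let $\Pi_i$ end with the handover to player $i$ in pass $i$, or with the end of the run if that comes first. Let $\Pi_t$ be the whole transcript. Because of the reverse order, player $i$ does not run the algorithm between $\Pi_{i-1}$ and $\Pi_i$. In that interval this player only publishes requested rows and columns.

An entry takes $O(\log M)=O(t)$ bits. The counters take $O(n\log n)=O(Kn)$ bits. So the transcript has length

$$O(nst+t^2Kn)+O(hwt).$$

The second term is at most $\delta^4Nw/10$ by the choice of $C_1$. Since $n=O(t^3N)$ and $s=O(t^{10}K)$, the first term is $O(t^{14}KN)$. This is also at most $\delta^4Nw/10$ by the choice of $C_0$. The last condition of Lemma 1(a) holds because $K\ge\log_2n$. Hence Lemma 2 applies with $\bar\Delta=23\delta\sqrt N$. In particular, $g_t$ is independent of the answer $\hat\pi$.

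*Step 3: the product of the matrices.* Put $\Gamma=11\sqrt t$. Let $\mathcal E$ be the event that all products $A_i\cdots A_j$ and $B_i\cdots B_j$ have norm at most $\Gamma$. Applying Lemma 3 to each block gives

$$\mathbb P(\mathcal E)\ge1-2t^2Ne^{-w/(2t)}\ge0.99.$$

By (7), $\mathbb E[|x_t-g_t|;\mathcal E]\le253\,t^{3/2}\delta\sqrt N$.

For a standard normal $\xi$, the variable $R(\xi)-\xi$ is centered. Its variance is at most $\ell^{-2}+\ell^{-2}\mathbb E\xi^4=4\ell^{-2}$. Replacing the independent factors one at a time therefore gives

$$\mathbb E|g_0B_1\cdots B_t-x_t|\le2t\sqrt N/\ell.$$

Note that $g_0B_1\cdots B_t=\mathbf 1D_1\cdots D_t$. By Markov's inequality, with probability at least $0.98$ the event $\mathcal E$ holds and

$$|\mathbf 1D_1\cdots D_t-g_t|\le\sqrt N/20.\tag{8}$$

*Step 4: the PageRank of the last layer.* Let $y_v=\pi_v/\deg v$, so that

$$(\deg v)\,y_v-c\sum_{v'\sim v}y_{v'}=\frac{1-c}n.$$

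Put $\beta=c(1-c)/n$. Let $\theta_0=\theta_t=1$, and $\theta_i=2$ for $0<i<t$. After the leaves are eliminated, the equation at a page $v$ of layer $i$ becomes

$$\theta_iwMy_v-c{\sum_{v'\sim v}}'y_{v'}=\frac{1-c}n+1_{\{i=0,\,\sigma=+1\}}\big(\beta-(1-c^2)y_v\big),\tag{9}$$

where the sum omits the leaves. At a page that maximizes $y$ over the layers, (9) gives $y_v\le2/(nwM)$.

Define $z_i(a)=M^{-1}\sum_{\sigma,\mu}\sigma\,y_{(i,a,\sigma,\mu)}$, with $z_{-1}=z_{t+1}=0$. Taking the same signed average of (9), we obtain

$$\theta_iz_i-\gamma\big(z_{i-1}D_i+z_{i+1}D_{i+1}^{\top}\big)=1_{\{i=0\}}\frac{\beta}{wM}\,u,\qquad\gamma=\frac c{\ell\sqrt w},$$

where all entries of $u$ lie in $[1-2/(cw),1]$.

On $\mathcal E$ we have $2\gamma\Gamma<1$, so this system is solved by its Neumann series. Thus $z_t$ is a sum over the paths from $0$ to $t$ in $\{0,\dots,t\}$ with steps $\pm1$. The direct path contributes $\lambda uD_1\cdots D_t$, where

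$$\lambda=\frac{\beta\gamma^t2^{1-t}}{wM}.$$

There are at most $\binom{t+2j}{j}\le(9t)^j$ paths with $j\ge1$ backward steps. Each of them visits all inner layers and consists of at most $2j+1$ monotone runs. Its contribution therefore has norm at most $\lambda\gamma^{2j}\Gamma^{2j+1}\sqrt N$. Since $9t\gamma^2\Gamma^2\le1/w$, on $\mathcal E$ we get

$$|z_t/\lambda-\mathbf 1D_1\cdots D_t|\le\Big(\frac{2\Gamma}{cw}+\frac{2\Gamma}w\Big)\sqrt N\le\sqrt N/20.\tag{10}$$

*Step 5: the error.* Define

$$\hat x(a)=\frac1{\lambda wM^2}\sum_{\sigma,\mu}\sigma\,\hat\pi_{(t,a,\sigma,\mu)}.$$

The same formula applied to $\pi$ gives $z_t/\lambda$. The vector $g_t$ is Gaussian and independent of $\hat x$. Given $\hat x$, the events $|g_t(a)-\hat x(a)|\ge1/2$ are independent, and each has probability above $0.6$. Hence $\|g_t-\hat x\|_1\ge N/4$ with probability at least $0.99$.

Together, (8) and (10) give $\|z_t/\lambda-g_t\|_1\le N/10$. So with probability at least $0.97$,

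$$\|\hat\pi-\pi\|_1\ge\lambda wM^2\,\frac N8\ge\frac{c(1-c)}{80t}\Big(\frac c{2\ell\sqrt w}\Big)^t\ge(Ct^{22}K)^{-t/2}.$$

This holds for every choice of the coins and slot sequences. Averaging over them and subtracting the probability of aborting, we find one graph on which the original algorithm has this error with probability at least $1/2$. □

**Proof of Theorem 3.** Let $w=\lfloor n/(t+1)\rfloor\ge n/(4t)$. Draw $g_0$ uniformly from $\{\pm1\}^w$ and $A_1,\dots,A_t$ from (O). Divide the coordinates into blocks $0,\dots,t$ of size $w$ and an unused remainder. Let $Q$ have block $(i-1,i)$ equal to $A_i$, and zeros elsewhere. Let $b=(g_0,0,\dots,0)$. The solution of (4) is

$$x=(g_0,\,cx_1,\,\dots,\,c^tx_t,\,0),\qquad x_j=g_0A_1\cdots A_j,\quad|x_j|=\sqrt w.$$

For the second claim put

$$H=(I-cQ)(I-cQ)^\top=I-c(Q+Q^\top)+c^2QQ^\top.$$

Its spectrum lies in $[(1-c)^2,(1+c)^2]$. Since $bQ^\top=0$, the same $x$ solves $xH=b$. Since $QQ^\top$ is a fixed diagonal matrix, every entry of $H$ depends on at most one $A_i$. The two cases can thus be treated together.

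List the entries in the order $A_t,\dots,A_1$, followed by the fixed entries, and fix the coins. Simulate the algorithm as in Step 2 above, with $\Pi_0$ empty and without surfer steps. Let $\Pi_i$ be the whole transcript for all $i>p$. This is an $(S,0)$-schedule with $S=O(t^2Kn)$. By Lemma 2 and orthogonality,

$$\mathbb E\max_j|x_j-g_j|\le t\bar\Delta=O\big(t^3\sqrt{K/n}\big)\sqrt w\le\eta\sqrt w/2.\tag{11}$$

Let $x'$ and $\hat x'$ be the parts of $x$ and $\hat x$ in blocks $p+1,\dots,t$. The norms $|x|$ and $L=|x'|$ are not random, and

$$L\ge c^{p+1}\sqrt{1-c^{2(t-p)}}\;|x|\ge(1-\eta/2)\,c^{p+1}|x|.$$

Projecting $\hat x'$ onto the ball of radius $L$ does not increase its error, so we may assume that $|\hat x'|\le L$. For $j>p$, the vector $g_j$ is centered and independent of the answer. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle\hat x',x'\rangle=\mathbb E\sum_{j>p}c^j\langle\hat x'_j,x_j-g_j\rangle\le L\cdot\frac L{\sqrt w}\cdot\frac{\eta\sqrt w}2=\frac{\eta L^2}2.$$

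Therefore

$$\mathbb E|\hat x-x|\ge\frac{\mathbb E\langle x'-\hat x',x'\rangle}L\ge(1-\eta/2)L\ge(1-\eta)\,c^{p+1}|x|.$$

Averaging over the coins gives an instance with the stated error. □
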